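# Productive Corecursion by Replay: A Short Proof of a Corrected Soundness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komendantskaya and Li (2017) stated that, for universal and observationally productive logic programs, a co-S-refutation that closes a loop yields an infinite fair derivation whose limit is a variant of the answer. Two small programs show that neither half of this statement holds in general. We prove a corrected theorem for the same class of programs by a single lifting argument.

Suppose that the loops are closed last and share one matcher, as a single final loop always does, or that the clause heads are linear. Then the fair derivation exists, its limit is infinite, and the answer is an *instance* of that limit. For any other refutation, only the occurs check can obstruct the construction. If the refutation ends by closing a whole goal against an earlier variant of it, the answer differs from the limit only by renaming and identifying variables.

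## 1 Motivation

A derivation that never ends may still build a result.

**Example 1.1 (Stream of zeros).** Take the program

0. $\mathtt{zeros([0|X]) \gets zeros(X)}$

Each resolution step from $\mathtt{zeros(X)}$ adds one element to the partial answer. In the limit we obtain $\mathtt{zeros([0,0,\ldots])}$.

Such a limit is said to be *computed at infinity* (van Emden and Nait Abdallah 1985; Lloyd 1987). Coinductive logic programming (Simon et al. 2006) finds the same answer in finite time. After one step it unifies the subgoal $\mathtt{zeros(X')}$ with its ancestor $\mathtt{zeros([0|X'])}$, omitting the occurs check, and stops.

A loop found in this way need not correspond to any computation at infinity. Komendantskaya and Li therefore introduced *co-S-resolution*, whose *restricted loop detection* also requires the ancestor to be an instance of the subgoal. Their main result is the following; Sections 3 and 5 give the definitions.

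**Claim (Komendantskaya and Li 2017, Theorem 5.1).** Suppose that $P$ is universal and observationally productive, and that a co-S-refutation of a finite atom $t$ uses restricted loop detection and computes $\theta$. Then

1. $t$ has an infinite fair S-derivation, and
2. some infinite variant of $\theta(t)$ is SLD-computed at infinity.

Their proof expands each circular unifier into an infinite family of renamed bindings, builds a derivation for each loop, and interleaves these derivations.

**The Claim is false as stated, so it cannot be proved at full strength.** We show what has to change, and prove the corrected statement without any of those constructions.

## 2 The Results, by Way of Two Examples

We write $\to$ for a step that matches a clause head against a subgoal and replaces the subgoal by the body. We write $\hookrightarrow$ for a step that instantiates the goal to make such a match possible.

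Both programs below are universal, meaning that body variables occur in the head. Both are observationally productive, meaning that $\to$ terminates, because each recursive clause shrinks the atom it rewrites.

**Example 2.1 (Part 2 fails, even with one loop).** Take the program

0. $\mathtt{l([X|Y],s(Z)) \gets l(Y,Z)}$

and the goal $t=\mathtt{l([a|Y],Z)}$, where $\mathtt a$ is a constant. We have
$$[\mathtt{l([a|Y],Z)}]\hookrightarrow[\mathtt{l([a|Y],s(Z_1))}]\to[\mathtt{l(Y,Z_1)}].$$
The ancestor $\mathtt{l([a|Y],s(Z_1))}$ is an instance of the last subgoal. Restricted loop detection succeeds, with the ground answer
$$\theta(t)=\mathtt{l([a,a,a,\ldots],s^\omega)}.$$
But the infinite SLD-derivation from $t$ is unique up to renaming, and it computes
$$\mathtt{l([a,X_1,X_2,\ldots],s^\omega)}.$$
This is not a variant of $\theta(t)$. Starting from another finite atom does not help: beyond the part of the list initially supplied, every element is a fresh variable that is never instantiated.

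The original proof (Appendix A.5, step 2) treats the matcher from subgoal to ancestor as a $\hookrightarrow$ step. Here that matcher supplies the constant $\mathtt a$, which unification with the clause head does not supply.

**Example 2.2 (Part 1 fails with two loops).** Take the program

0. $\mathtt{p(X,Y) \gets q(c(X,X)),\ r(c(X,Y))}$
1. $\mathtt{q(c(X,X)) \gets q(X)}$
2. $\mathtt{r(c(X,c(X,X))) \gets r(X)}$

We have
$$
\begin{aligned}
[\mathtt{p(X,Y)}]&\to[\mathtt{q(c(X,X)),r(c(X,Y))}]\to[\mathtt{q(X),r(c(X,Y))}]\\
&\hookrightarrow[\mathtt{q(X),r(c(X,c(X,X)))}]\to[\mathtt{q(X),r(X)}].
\end{aligned}
$$
Restricted loop detection closes $\mathtt{q(X)}$ against its parent, binding $\mathtt X$ to the infinite tree $T=\mathtt c(T,T)$. It then closes the remaining subgoal against its parent, since both have become $\mathtt r(T)$. The second detection also succeeds if the first binding is not passed on, because $\mathtt{r(c(X,c(X,X)))}$ is an instance of $\mathtt{r(X)}$.

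Each predicate has just one clause. An infinite fair derivation would therefore have to perform the three displayed resolutions and also resolve both $\mathtt{q(X)}$ and $\mathtt{r(X)}$. At some finite stage, the value of $\mathtt X$ would equal both $\mathtt c(u,u)$ and $\mathtt c(v,\mathtt c(v,v))$ for finite terms $u,v$. This forces $v=u=\mathtt c(v,v)$, which is impossible. So there is no infinite fair S- or SLD-derivation: the derivations for the two loops cannot be interleaved.

Theorem 5.1 makes one correction for each example. It replaces "variant" by "instance", and it adds a hypothesis that excludes failure of the occurs check. Proposition 5.1 recovers the exact answer, apart from variable names, when a whole goal recurs.

## 3 Background: Reductions, Unifiers and Limits

Terms, including atoms, are finite or infinite trees. Substitutions may take infinite values, and $\varphi\mu$ means "first $\mu$, then $\varphi$". Clauses are finite, and so are the goals of SLD-, S- and rewriting derivations. A term is *linear* if no variable occurs in it twice.

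**Definition 3.1 (Reductions).** Let $A$ be an atom of a goal $G$, and let $H\gets B_1,\ldots,B_m$ be a fresh variant of a program clause.

- An *SLD step* $\leadsto$ replaces $A$ by $B_1,\ldots,B_m$ and applies to the whole goal an mgu of $A$ and $H$, computed with the occurs check.
- A *rewriting step* $\to$ applies when $A=\mu(H)$ for a matcher $\mu$. It replaces $A$ by $\mu(B_1),\ldots,\mu(B_m)$.
- A *substitution step* $\hookrightarrow$ applies when $A$ unifies with $H$ but is not an instance of $H$. It applies the mgu to $G$.
- An *S-reduction* consists of finitely many rewriting steps, then a substitution step, then the rewriting step for that same atom and clause.

An infinite derivation is *fair* if every atom in it is eventually resolved, possibly after further instantiation. A program is *observationally productive* if it has no infinite rewriting derivation. It is *universal* if, in each clause, every body variable occurs in the head.

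**Definition 3.2 (Computation at infinity).** For an SLD-derivation $[t]=G_0\leadsto G_1\leadsto\cdots$ with mgus $\mu_1,\mu_2,\ldots$, put $t_k=\mu_k\cdots\mu_1(t)$. The $t_k$ *converge* to $t^\infty$ if, for each $n$, all but finitely many of them agree with $t^\infty$ down to depth $n$. If moreover the derivation is fair and $t^\infty$ is infinite, then $t^\infty$ is *SLD-computed at infinity from $t$*.

Needless renaming can spoil convergence, so we fix the mgus in the derivations that we construct. Number the variables, call those with smaller numbers *older*, and take fresh variables younger than all those used so far. If $A$ is an instance of $H$, let $\mu$ be the matcher. Otherwise run the usual unification algorithm, binding the younger variable whenever two variables are equated. We call such derivations *standard*.

The resulting $\mu$ involves only variables of $A$ and $H$, and we have:

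- **(U1)** If $\mu(X)$ is a variable other than $X$, it is older than $X$.
- **(U2)** Suppose $\varphi(A)=\varphi(H)$, where $\varphi$ may take infinite values. Then unification can fail only by the occurs check, and it succeeds if $\varphi(A)$ is finite. When it succeeds, $\varphi\mu=\varphi$.

Property (U1) holds by construction. Property (U2) holds because each transformation made by the algorithm preserves the solutions in finite or infinite trees. A clash of function symbols has no solution, and an equation rejected by the occurs check has no finite solution. When $\mu$ is a matcher, $\varphi\mu=\varphi$ follows from $\varphi\mu(H)=\varphi(A)=\varphi(H)$.

## 4 Infinite Derivations Compute Infinite Terms

The two assumptions on the program are used only in the next lemma.

**Lemma 4.1 (Limits).** Let $P$ be universal and observationally productive. For any infinite standard SLD-derivation from an atom $t$:

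1. its steps can be grouped into an infinite S-derivation;
2. the $t_k$ converge to an infinite term $t^\infty$;
3. every common instance of all the $t_k$ is an instance of $t^\infty$.

*Proof.* (1) A step that uses a matcher is a rewriting step. Any other step splits into $\hookrightarrow$ followed by $\to$. By observational productivity there are infinitely many steps of the second kind. End an S-reduction after each of them.

(2) By (U1), the symbol at a given position of $t_k$ can change only from a variable to an older variable or to a function symbol. So it changes only finitely often. Arities are finite, so induction on depth shows that the $t_k$ converge to some $t^\infty$.

Every variable of $G_k$ occurs in $t_k$. This follows by induction on $k$, since universality puts the variables of each new atom $\mu(B_i)$ inside $\mu(H)=\mu(A)$.

Suppose that $t^\infty$ were finite. Then $t_{k+1}=t_k$ for all large $k$, so $\mu_{k+1}$ fixes the variables of $t_k$, and hence those of $G_k$. Thus $\mu_{k+1}(H)=\mu_{k+1}(A)=A$. All steps from some point on would be rewriting steps, contrary to observational productivity.

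(3) Let $s$ be a common instance. Each function symbol of $t^\infty$ appears at the same position in some $t_k$, and hence in $s$. Any two occurrences of a variable in $t^\infty$ appear together in some $t_k$, so $s$ has the same subterm at both positions. Sending each variable to that subterm maps $t^\infty$ to $s$. ∎

## 5 Soundness of Co-S-resolution

**Definition 5.1 (Co-S-refutation).** Each subgoal carries its ancestors, that is, the atoms from which it arose by rewriting. Substitutions act on these too. *Restricted loop detection* removes a subgoal $A$ if some ancestor $B$ is an instance of $A$ and unifies with $A$ without the occurs check. Their mgu, which may take infinite values, is applied to the remaining goal.

A *co-S-refutation* of $t$ leads from $[t]$ to the empty goal by S-reductions and restricted loop detections. It *computes* the composition $\theta$ of its unifiers.

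The rule as printed by Komendantskaya and Li does not apply the loop's unifier to the remaining goal. We apply it, because they describe their rule as a special case of co-SLD loop detection, which does. The counterexamples of Section 2 hold under both readings. The readings coincide when the only loop detection is the last step.

**Definition 5.2 (Joint restriction).** Suppose that all loop detections of a refutation come at its end. Just before the first of them, let the goal be $[A_1,\ldots,A_n]$, and let $B_i$ be the current form of the ancestor against which $A_i$ will be closed. The refutation is *jointly restricted* if a single substitution $\sigma$ satisfies $\sigma(A_i)=B_i$ for all $i$.

For $n=1$ this is exactly the original restriction. In Example 2.2 it fails, since the two loops need different values of $\sigma(\mathtt X)$.

### Replaying a refutation

The atom occurrences of a refutation form a finite tree, whose root $r$ corresponds to $t$. A node $v$ is *inner* if it was rewritten by some clause $C_v$; it then has one child for each body atom. Otherwise $v$ is a *bud*, closed against an inner ancestor $v^*$. For inner $v$ we put $v^*=v$.

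**Definition 5.3 (Replay).** A *replay* is a standard SLD-derivation from $t$ whose atoms are tagged with inner nodes. The atom $t$ has tag $r$. A selected atom with tag $v$ is resolved against $C_v$. The new atoms receive the tags $w_1^*,\ldots,w_m^*$, where $w_1,\ldots,w_m$ are the children of $v$. Atoms may be selected in any order.

**Definition 5.4 (Certificate).** A *certificate* consists of an atom $\ell_v$ for each node $v$, together with a substitution $\sigma$, such that:

- $\ell_r$ is an instance of $t$;
- $\ell_v\gets\ell_{w_1},\ldots,\ell_{w_m}$ is an instance of $C_v$, for each inner node $v$ with children $w_1,\ldots,w_m$;
- $\sigma(\ell_v)=\ell_{v^*}$ for each bud $v$.

To obtain certificates, run the refutation, label each new node by its atom, and apply each later unifier to all labels. The first two conditions are preserved by instantiation. There are two useful moments at which to stop.

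- At the end, each bud has the same label as its chosen ancestor. This gives the *answer certificate*, with $\sigma=\mathit{id}$ and $\ell_r=\theta(t)$.
- In a jointly restricted refutation, stop just before the loop detections. Take the $\sigma$ of Definition 5.2, restricted to the variables of the $A_i$. This gives the *finite certificate*, in which every $\sigma^n(\ell_v)$ is finite.

**Lemma 5.1 (Lifting).** Fix a certificate and a replay. At every stage $k$ that the replay reaches:

1. $\sigma^k(\ell_r)$ is an instance of $t_k$;
2. if an atom $A$ with tag $v$ is selected, and $H$ is the head of the fresh variant of $C_v$, then $\varphi(A)=\varphi(H)=\sigma^n(\ell_v)$ for some $\varphi$ and $n$.

*Proof.* Put $O_v=\{\sigma^n(\ell_v):n\ge0\}$. We maintain a substitution $\varphi$ such that
$$\varphi(t_k)=\sigma^k(\ell_r),\qquad \varphi(A)\in O_v\ \text{ for each atom } A \text{ of } G_k \text{ with tag } v. \tag{$*$}$$
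For $k=0$, such a $\varphi$ exists because $\ell_r$ is an instance of $t$.

Let the selected atom $A$ have tag $v$, with $\varphi(A)=\sigma^n(\ell_v)$. The variant $H\gets B_1,\ldots,B_m$ of $C_v$ has fresh variables. We may therefore redefine $\varphi$ on them, without disturbing $(*)$, so that
$$\varphi(H)=\sigma^n(\ell_v),\qquad \varphi(B_i)=\sigma^n(\ell_{w_i}).$$
This proves (2).

If the step succeeds with mgu $\mu$, then $\varphi\mu=\varphi$ by (U2). We check that $\sigma\varphi$ satisfies $(*)$ at stage $k+1$.

- It sends $t_{k+1}=\mu(t_k)$ to $\sigma^{k+1}(\ell_r)$.
- It sends each surviving atom into the set for its tag, since these sets are closed under $\sigma$.
- It sends the new atom $\mu(B_i)$ to $\sigma^{n+1}(\ell_{w_i})$. This lies in $O_{w_i^*}$: either $w_i^*=w_i$, or $w_i$ is a bud and the term equals $\sigma^n(\ell_{w_i^*})$. ∎

We can now prove the main result.

**Theorem 5.1 (Corrected soundness of co-S-resolution).** Let $P$ be universal and observationally productive. Let $R$ be a co-S-refutation of a finite atom $t$ that uses loop detection and computes $\theta$. Assume at least one of the following:

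- **(a)** $R$ is jointly restricted, as it is whenever its only loop detection is its last step;
- **(b)** the clauses used in $R$ have linear heads;
- **(c)** no replay of $R$ is stopped by the occurs check.

Then

1. $t$ has an infinite fair S-derivation, and
2. an infinite term $t^\infty$ is SLD-computed at infinity from $t$, and $\theta(t)$ is an instance of $t^\infty$.

*Proof.* *No replay step fails.* Lemma 5.1(2) for the answer certificate gives $\varphi(A)=\varphi(H)$. By (U2), only the occurs check could stop a replay, which settles case (c).

In case (a), use the finite certificate instead. Then $\varphi(A)$ is finite, so unification succeeds by (U2).

In case (b), choose $d$ greater than the depth of $H$. In each $\varphi(X)$ with $X$ in $A$, replace the subterms at depth $d$ by a variable. This gives a finite instance of $A$ that still has every function symbol of $H$ in its place. Since $H$ is linear, it is also an instance of $H$. As $A$ and $H$ share no variables, they have a finite unifier, and unification succeeds.

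*No replay reaches the empty goal.* Call a node *live* if it is a proper ancestor of a bud. The root is live. A live node has a child $w$ that is live or is a bud, and in either case $w^*$ is live. So every goal contains an atom with a live tag.

*Conclusion.* Always selecting an atom that has waited longest now gives an infinite fair replay. By Lemma 4.1(1,2), any such replay groups into an infinite fair S-derivation and computes an infinite term $t^\infty$. By Lemma 5.1(1) for the answer certificate, $\theta(t)$ is an instance of every $t_k$. By Lemma 4.1(3), it is an instance of $t^\infty$. ∎

### Exact answers

Call a refutation *periodic* if it consists of resolution steps $[t]\leadsto^*G\leadsto^+G'$ followed only by loop detections, where

- the list $G'$ is a variant of the list $G$, and
- the $i$-th atom of $G'$ is closed against the node of the $i$-th atom of $G$.

The refutation in Example 1.1 is periodic, and the one in Example 2.1 is not.

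**Proposition 5.1 (Exactness).** Let $P$ be universal and observationally productive. Suppose that a periodic co-S-refutation of $t$ uses loop detection and computes $\theta$. Then it is jointly restricted, and $t^\infty$ in Theorem 5.1 can be chosen so that $\theta(t)$ arises from it by substituting variables for variables. In particular, $t^\infty=\theta(t)$ if $\theta(t)$ is ground.

The proof is in Appendix A. The substitution cannot be required to be injective. For the program of Example 2.1 and the goal $\mathtt{l(Y,Z)}$, a periodic refutation answers $\mathtt{l([X,X,\ldots],s^\omega)}$, while the limit is $\mathtt{l([X_1,X_2,\ldots],s^\omega)}$.

## 6 Conclusions, Discussion, Related and Future Work

**Conclusions.** The corrected theorem follows from the invariant $(*)$, used twice. The finite certificate shows that the replay passes the occurs check, and the answer certificate shows that its limit generalises the answer. All loops are handled together, and no circular substitution has to be expanded.

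**Discussion.** Theorem 5.1 is weaker than the original Claim in two respects. Example 2.1 shows that "instance" cannot be strengthened to "variant", even when (a) and (b) both hold. Example 2.2 shows that the added hypothesis cannot be dropped. We do not claim that (a) or (b) is necessary. Both are easy to test: (a) is one matching of two lists, and (b) is a syntactic check on the program.

**Related Work.** The closest work is Komendantskaya and Li (2017), and we know of no later proof or correction of their theorem. The calculus is theirs, as is the insight that universality and observational productivity force an infinite limit. Lemma 4.1(1,2) proves that insight afresh.

Several other ingredients have precedents.

- Applying the final answer to a whole refutation appears in Simon et al. (2006) and Li (2017).
- Ancona and Dovier (2015) unfold co-SLD refutations into derivations over infinite trees, where the occurs check plays no part. A replay is the same kind of unfolding, carried out over finite terms.
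- Lemma 5.1 adapts the classical lifting argument (Lloyd 1987). That lifting turns a subsumption loop into an infinite derivation is well known; see Payet and Mesnard (2006, Corollary 3.2 of the arXiv version).
- Loop checks on whole goals are studied by Bol et al. (1991), and the word "bud" comes from cyclic proof theory (Brotherston 2005).
- The fact about linear heads in case (b) is standard (Apt 1997, Lemma 7.5).

Our contributions are the counterexamples, the corrected statements, and the use of one iterated matcher to lift all loops at once.

**Future Work.** It would be useful to have an exactness test for branching loops, where the goal grows and Proposition 5.1 does not apply.

## Appendix A Proof of Proposition 5.1

The *resultant* of a finite SLD-derivation is the pair formed by its instantiated initial goal and its final goal. We use the variant lemma (Apt 1997, Chapter 3): derivations that start from variant goals, select the same positions and use the same clauses have variant resultants.

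Let $e$ send every variable to one fixed variable. Two terms have the same *shape* if $e$ makes them equal.

*Joint restriction.* Let $\eta$ be the substitution computed between $G$ and $G'$, and let $u$ be the instance of $t$ reached at $G'$. Since $G'$ is a variant of $G$, there is a $\sigma$ with $\sigma(G')=\eta(G)$ that fixes all variables outside $G'$. The list $\eta(G)$ consists of the chosen ancestors, so the refutation is jointly restricted.

*The shape of the limit.* Replay the refutation's own selections as far as $G'$. The tags are then the same as at $G$, so the selections made between $G$ and $G'$ can be repeated for ever, in rounds. Each round resolves every atom present at its start, so this replay is fair. By the proof of Theorem 5.1, it computes an infinite term $t^\infty$ of which $\theta(t)$ is an instance.

We claim that $j$ rounds instantiate a variant of $G'$ to a list with the shape of $\sigma^j(G')$. This is clear for $j=0$. For $j>0$, the variant lemma shows that the first round has resultant $(\sigma(G'),G')$ up to renaming. By induction, the remaining rounds act on the variables of $G'$ as $\sigma^{j-1}$ does, up to shape. Like $\sigma^{j-1}$, they leave the other variables of $\sigma(G')$ alone. This proves the claim.

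Before the rounds begin, the replay has resultant $(u,G')$ up to renaming. After $j$ rounds, the instance of $t$ therefore has the shape of $\sigma^j(u)$. Hence
$$e(t^\infty)=\lim_j e\sigma^j(u).$$

*The shape of the answer.* For each variable $X$, the sequence $e\sigma^j(X)$ converges, since function symbols persist and only one variable occurs. Call the limit $\varepsilon(X)$. Then $\varepsilon\sigma=\varepsilon$, so $\varepsilon$ unifies $G'$ with $\sigma(G')$.

The loop detections together compute a most general unifier $\lambda$ of these two lists, and $\theta(t)=\lambda(u)$. So $e(t^\infty)=\varepsilon(u)$ is an instance of $\theta(t)$, which is in turn an instance of $t^\infty$. It follows that $\theta(t)$ has a variable at every position where $t^\infty$ does. The substitution taking $t^\infty$ to $\theta(t)$ therefore sends variables to variables. ∎
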